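# Limits of Learning Prony Memory Kernels at a Fixed Sampling Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for learning the memory kernel of a scalar, force-free generalized Langevin equation from noisy velocities observed on a fixed time grid. The kernel is a sum of at most $p$ exponentials with complex rates in a given compact set. We assume bounded amplitudes, a uniform spectral lower bound, absence of aliasing, a nondegenerate class, and trajectories that are not too short. If the effective sample size $N$ tends to infinity and $4p/\log N\to m$, the optimal mean squared error in an exponentially weighted $L^2$ space is $N^{-1+\Phi(m)+o(1)}$, where $\Phi$ is the value of an extremal problem for Green potentials. The Monte Carlo exponent is attained exactly when $m=0$. Above an explicit critical value of $m$, the loss $\Phi(m)$ is a harmonic measure and sparsity no longer improves the exponent. We also find the exponential cost of each additional mode in the parametric regime, and compute $\Phi$ in closed form for an interval of real rates.

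## 1 Introduction

The generalized Langevin equation (GLE) describes a resolved variable after the other degrees of freedom have been eliminated [Mor65, Zwa61]. Their influence remains in a memory kernel, which usually has to be inferred from data. Sums of exponentials, or Prony series, are the standard model for this kernel because they lead to finite Markovian embeddings [BB13, LBL16].

A common procedure fits a Prony series to the velocity autocorrelation on the observation grid and derives the memory from the fit [BSJ+21, BHW26]. The practical effect of a coarse grid is studied in [TDN24]. Lang and Lu [LL24] proved that the second stage of the procedure is stable. The kernel error in a weighted $L^2$ norm is bounded by a Sobolev error of the correlation functions, measured in continuous time. They left open how this error depends on the Prony parameters, the trajectory length and the observation noise. Their subsequent work [LL25] treats the passage from kernel error to trajectory error.

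Existing analyses of exponential fitting do not settle this question. The sharp bounds of [Moi15, KDB23] concern individual nodes and amplitudes, which need not be accurate for the fitted function to be accurate. Recovery of the function itself, without separation of the nodes, is studied in [CKPS16, Zha26] for undamped sums sampled at freely chosen times. The discrete Turán–Nazarov inequality [FY13] bounds an exponential sum by its samples, but does not give the sharp growth in the number of terms. Closest to our results are the power laws for analytic extrapolation [DT19, Tre20], and in particular the exact exponent of Brown and Grabovsky [BG24] for completely monotone functions known on a whole interval.

Our main contribution is a lower bound for all estimators, together with an upper bound that has the same exponent. We treat the force-free equation under Assumptions 1–3 below. The rates and amplitudes may be complex, and no separation is imposed. With $N$ effective samples and at most $p$ modes, the minimax mean squared error is
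$$
N^{-1+\Phi(m)+o(1)},\qquad m=\lim \frac{4p}{\log N}.
$$
The function $\Phi$ increases strictly from $0$ and then becomes constant. Its final value is the largest probability that Brownian motion, started on the branch cut $[-1,0]$ of the logarithm in Prony's method, hits the exponential image of the rate set before it leaves the unit disc.

The same rate governs the autocorrelation function in continuous time, although each of its grid values can be estimated with mean squared error $O(1/N)$. On these classes, therefore, the stability estimate of [LL24] is sharp up to constants. The loss occurs in the interpolation between grid points, and no modification of the Prony step removes it.

We use three classical tools: two-point testing [Tsy09], balayage [AG01], and Blaschke products whose zeros follow an extremal measure [FM80, ST97]. The generating function of the sampled correlations also underlies the algorithm of [BHW26]. The new steps are the reduction of the kernel error to the size of this function on the branch cut, the resulting extremal problem with a mass constraint, and the realization of its extremals by pairs of physically admissible kernels.

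Section 2 introduces the model and the function $\Phi$. Section 3 describes the estimator and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminary

### 2.1 Generalized Langevin equations

The mass and the temperature are known and normalized to one, and the unit of time is the sampling step. We consider
$$
v'(t)=-\int_0^t\gamma(t-s)v(s)\,ds+R(t),\qquad \langle R(t)R(s)\rangle=\gamma(|t-s|),
$$
where $R$ is a centered Gaussian process and $v(0)\sim\mathcal N(0,1)$ is independent of $R$.

Let $h$ solve $h'=-\gamma*h$ with $h(0)=1$. Then $v=h\,v(0)+h*R$, and differentiation gives $(\partial_t+\partial_s)\langle v(t)v(s)\rangle=0$. Thus $v$ is a stationary Gaussian process with covariance $h(|t-s|)$; see also [Han25]. Denoting Laplace transforms by hats, we have
$$
\widehat h=1/D,\qquad D(z)=z+\widehat\gamma(z),\qquad h'(0)=0,\qquad h''(0)=-\gamma(0). \tag{2.1}
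$$

Let $\mathbb S=\{z:\operatorname{Re}z<0,\ |\operatorname{Im}z|<\pi\}$. We call a set or a measure *symmetric* if it is invariant under complex conjugation. Fix $A,c_0>0$ and a symmetric compact set $K\subset\mathbb S$ with connected complement. The class $\Gamma_p$ consists of the real functions $\gamma(t)=\sum_k u_ke^{\eta_kt}$ with at most $p$ terms such that
$$
\eta_k\in K,\qquad \sum_k|u_k|\le A,\qquad \operatorname{Re}\widehat\gamma(i\tau)\ge\frac{c_0}{1+\tau^2}\quad(\tau\in\mathbb R). \tag{2.2}
$$
Set $\Gamma_\infty=\bigcup_p\Gamma_p$. The last condition in (2.2) is a uniform version of the requirement that $\gamma$ be a covariance function.

**Assumption 1 (no aliasing).** We have $|z|\operatorname{dist}(z,K)>A$ whenever $|\operatorname{Im}z|\ge\pi$.

**Assumption 2 (nondegeneracy).** Some real kernel $\gamma_*$, with $p_*$ distinct rates and nonzero amplitudes, satisfies (2.2) with constants $A_*<A$ and $c_*>c_0$. Each of its rates is an interior point of $K$, or is real and interior to $K\cap\mathbb R$ in $\mathbb R$.

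Some restriction like Assumption 1 is necessary. The kernel $(\Omega^2+a^2)e^{-2at}$ has $h(t)=e^{-at}(\cos\Omega t+\frac a\Omega\sin\Omega t)$, and the choices $\Omega=\pi$ and $\Omega=3\pi$ agree at all integers.

Both assumptions are in force throughout. As in [LL24], errors are measured with the weight $d\rho=e^{-2\omega t}dt$ on $\mathbb R^+$. We allow any fixed $\omega\ge0$. Unless otherwise stated, positive constants $c,C$ depend only on $K,A,c_0,\gamma_*$ and $\omega$.

### 2.2 Laplace transform

**Lemma 2.1.** There is a closed rectangle $\Pi\subset\mathbb S$, containing $K$ in its interior, such that for all $\gamma\in\Gamma_\infty$,
$$
c(1+|z|)\le|D(z)|\le C(1+|z|),\qquad z\notin\operatorname{int}\Pi .
$$
In particular, there is $a_0>0$ with $\operatorname{Re}z\le-a_0$ on $\Pi$ and $|h(t)|\le Ce^{-a_0t}$.

*Proof.* Since $|\widehat\gamma(z)|\le A/\operatorname{dist}(z,K)$, the functions $D$ have compact closure $\mathcal D$ for locally uniform convergence on $\mathbb C\setminus K$.

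By Assumption 1, no member of $\mathcal D$ vanishes where $|\operatorname{Im}z|\ge\pi$. By (2.2) and the minimum principle, each member has positive real part where $\operatorname{Re}z\ge0$. Moreover, $D(z)/z\to1$ at infinity, uniformly on $\mathcal D$. Hence the union of $K$ with all zeros of members of $\mathcal D$ is a compact subset of $\mathbb S$.

Choose $\Pi$ to contain this set in its interior. The bounds on $D$ follow by compactness. The bound on $h$ follows from $h(t)=\frac1{2\pi i}\oint_{\partial\Pi}e^{zt}D(z)^{-1}dz$. ∎

For two kernels $\gamma_0,\gamma_1$ with autocorrelations $h_0,h_1$, we always write $f=h_1-h_0$. Let $\|f\|_{H^2(\rho)}^2=\sum_{k=0}^2\|f^{(k)}\|^2_{L^2(\rho)}$.

**Lemma 2.2.** For $\gamma_0,\gamma_1\in\Gamma_\infty$,
$$
c\|f\|_{H^2(\rho)}\le\|\gamma_1-\gamma_0\|_{L^2(\rho)}\le C\|f\|_{H^2(\rho)} .
$$

*Proof.* By (2.1), we have $\widehat\gamma_0-\widehat\gamma_1=D_0D_1\widehat f$ and $f(0)=f'(0)=0$. Apply Lemma 2.1 and Plancherel's theorem on the line $\operatorname{Re}z=\omega$. ∎

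Up to constants, the second inequality is the force-free case of the estimate in [LL24, Section 4], and the Plancherel argument is taken from there.

### 2.3 Green potentials

Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. The exponential maps $\mathbb S$ conformally onto $\mathbb D\setminus(-1,0]$. Put $E=\exp K$. For a positive measure $\mu$ of mass $|\mu|$, write
$$
G(x,y)=\log\left|\frac{1-\bar yx}{x-y}\right|,\qquad G\mu(x)=\int G(x,y)\,d\mu(y).
$$
For $m\in[0,\infty]$, let $\mathcal M_m$ be the set of positive measures on $E$ with $|\mu|\le m$ and $G\mu\le1$ on $\mathbb D$. Define
$$
\Phi(m)=\sup_{\mu\in\mathcal M_m}\ \max_{x\in[-1,0]}G\mu(x),\qquad 
\Lambda=\max_{x\in[-1,0],\ y\in E}G(x,y). \tag{2.3}
$$
The mass constraint will come from the number of modes, and the potential constraint from the bound on their amplitudes.

We use the following standard facts; see [AG01, Chapters 4–6].

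* **(P1)** If $\mu$ is supported in $\{|x|<r\}$ with $r<1$, the mean of $G\mu$ over $\{|x|=r\}$ is $|\mu|\log(1/r)$.
* **(P2)** Let $X\subset\mathbb D$ be compact and let $U\ge0$ be superharmonic on $\mathbb D$. There is a positive measure $\mu$ on $X$ with $G\mu\le U$ such that, on $\mathbb D\setminus X$, the potential $G\mu$ is the infimum of all nonnegative superharmonic functions on $\mathbb D$ that majorize $U$ on $X$.
* **(P3)** For $X=E$ and $U=1$, this measure is the equilibrium measure $\mu_E$, and its mass is the Green capacity $\operatorname{cap}(E)$. Every $\mu\in\mathcal M_\infty$ satisfies $G\mu\le G\mu_E$. Outside $E$, the potential $G\mu_E$ is the harmonic measure of $E$ in $\mathbb D\setminus E$.

By Assumption 2, $E$ contains an arc, so $\operatorname{cap}(E)>0$.

**Lemma 2.3.** The supremum in (2.3) is attained. The function $\Phi$ is continuous, vanishes at $0$, and is strictly increasing on $[0,\operatorname{cap}(E)]$. For $m\ge\operatorname{cap}(E)$,
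$$
\Phi(m)=\max_{[-1,0]}G\mu_E\in(0,1).
$$

*Proof.* By (P1) and lower semicontinuity of $G$, the set $\mathcal M_m$ is weakly compact. Since $G$ is continuous on $[-1,0]\times E$, the supremum is attained. The last assertion follows from (P3) and the strong maximum principle. Continuity holds because $\Phi$ is nondecreasing, $\Phi(m)/m$ is nonincreasing, and $\Phi(m)\le\Lambda m$.

Let $0<m<\operatorname{cap}(E)$. A multiple of $\mu_E$ shows that $\Phi(m)>0$, so an optimal pair $(\mu,x)$ has $x\ne-1$. The function $G\mu_E-G\mu$ is nonnegative and harmonic on the component of $\mathbb D\setminus E$ adjacent to $\mathbb T$. By (P1) it is not identically zero there, so it is positive at $x$. Replacing $\mu$ by $(1-t)\mu+t\mu_E$ with small $t>0$ gives $\Phi(m')>\Phi(m)$ for every $m'>m$. ∎

**Remark 2.4.** If $|\operatorname{Im}\eta|\le\pi/2$ on $K$, both maxima over $x$ in (2.3) occur at $x=0$, and $\Lambda=\max_K|\operatorname{Re}\eta|$. Indeed, for $y\in\mathbb D$ with $\operatorname{Re}y\ge0$ and for $r\ge0$,
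$$
|y+r|^2-|y|^2|1+r\bar y|^2=2r(1-|y|^2)\operatorname{Re}y+r^2(1-|y|^4)\ge0 .
$$

## 3 Estimator and Main Results

### 3.1 Observation data

We observe $M$ independent trajectories at $L$ consecutive times:
$$
\mathbf v^j_l=v^j(l)+\boldsymbol\xi^j_l,\qquad 1\le l\le L,\quad 1\le j\le M .
$$
The errors are independent $\mathcal N(0,\sigma_{obs}^2)$ variables, independent of the trajectories, and $\sigma_{obs}=0$ is allowed. The effective sample size and the minimax risk are
$$
N=\frac{ML}{(1+\sigma_{obs}^2)^2},\qquad 
\mathcal R_p=\inf_\theta\sup_{\gamma\in\Gamma_p}\mathbb E\|\theta-\gamma\|^2_{L^2(\rho)},
$$
where the infimum is over all measurable functions of the data.

The covariance matrix $T$ of one observed trajectory satisfies
$$
c(1+\sigma_{obs}^2)I\le T\le C(1+\sigma_{obs}^2)I. \tag{3.1}
$$
The upper bound follows from the decay of $h$. The lower bound holds because the spectral density $2\operatorname{Re}\widehat\gamma(i\tau)/|D(i\tau)|^2$ of $v$ is positive, and is at least $c$ on $[-\pi,\pi]$.

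**Assumption 3.** We have $L\ge2$ and $\log M\le a_0L$.

This holds for a single trajectory of length at least two. It is used only in the upper bounds.

### 3.2 Constrained Prony fit

As in [LL24], we discard lag zero. Set
$$
\mathbf h_n=\frac1{M(L-n)}\sum_{j=1}^M\sum_{l=1}^{L-n}\mathbf v^j_l\mathbf v^j_{l+n}\quad(1\le n\le L/2),\qquad \mathbf h_n=0\quad(n>L/2).
$$
Define $d(f)^2=\sum_{n\ge1}n^{-2}f(n)^2$. Our estimator is a kernel $\theta\in\Gamma_p$ whose autocorrelation $h_\theta$ satisfies
$$
d(h_\theta-\mathbf h)\le\inf_{\gamma\in\Gamma_p}d(h_\gamma-\mathbf h)+N^{-1/2}. \tag{3.2}
$$
To make the choice measurable, take the first such kernel in a fixed countable subset of $\Gamma_p$ that is dense for this distance.

### 3.3 Main results

In both theorems, $L$, $M$ and $\sigma_{obs}$ may all vary, subject to Assumption 3.

**Theorem 3.1.** Suppose that Assumptions 1–3 hold. Let $N\to\infty$, and let $p_*+3\le p\le\infty$ satisfy $4p/\log N\to m\in[0,\infty]$. Then
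$$
\mathcal R_p=N^{-1+\Phi(m)+o(1)},
$$
and the estimator (3.2) attains this exponent. The minimax risk for estimating $h$ in $L^2(\rho)$ has the same exponent.

By Lemma 2.3, the exponent equals $-1$ exactly when $m=0$. Once $p\ge\frac14\operatorname{cap}(E)\log N$, it is the same as with no bound on the number of modes. It does not depend on $\omega$, so tuning the fixed weight cannot improve it.

**Theorem 3.2.** Suppose that Assumptions 1–3 hold and that $K$ has no isolated points. For every $\delta>0$ there is $C_\delta$ such that, for each finite $p\ge p_*+3$,
$$
c\,p^{-6}e^{4\Lambda p}\le\liminf_{N\to\infty}N\mathcal R_p,
\qquad N\mathcal R_p\le C_\delta\,e^{(4\Lambda+\delta)p}\quad\text{for all }N .
$$

For a general sampling step $\Delta t$, replace $K$ by $\Delta t\,K$ and $A$ by $\Delta t^2A$, and adjust $c_0$. In the situation of Remark 2.4, with largest decay rate $b$, the constant in the parametric rate therefore grows like $e^{(4b\Delta t+o(1))p}$.

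## 4 Identifiability from Grid Values

### 4.1 Between the grid points

Let $\gamma_0,\gamma_1\in\Gamma_p$, and consider the generating function
$$
Q(x)=\sum_{n\ge0}f(n)x^{-n-1}=\sum_{\lambda}\operatorname*{Res}_{z=\lambda}\frac{\widehat f(z)}{x-e^z}, \tag{4.1}
$$
where $\lambda$ runs over the poles of $\widehat f$. The last expression continues $Q$ as a rational function. We denote its poles, repeated according to multiplicity, by $y_j$. They lie in $\exp\Pi$. There are at most $2p+2$ of them, because each $D_i$ has at most $p+1$ zeros. Write $\|f\|_1=\sum_{n\ge0}|f(n)|$.

**Lemma 4.1.** The following estimates hold.

1. $\|f\|_{H^2(\rho)}\le C\max_{\mathbb T\cup[-1,0]}|Q|$.
2. $|Q(x)|\le\|f\|_1\exp\sum_jG(x,y_j)$ for $|x|\le1$.
3. $\|f\|_1\le C\ell^{3/2}d(f)+e^{-\ell}$ for every $\ell\ge1$. If $p<\infty$, then also $\|f\|_1\le Cp^{3/2}d(f)$.

*Proof.* 1. For $z\in\partial\Pi$ and $t\ge0$, express $e^{zt}$ by Cauchy's formula for the principal branch of $x^t$ on the slit disc, at the point $e^z$. Multiply by $\widehat f(z)/(2\pi i)$ and integrate over $\partial\Pi$. This gives
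$$
f(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(t+1)\tau}Q(e^{i\tau})\,d\tau+\frac{\sin\pi t}{\pi}\int_0^1r^tQ(-r)\,dr. \tag{4.2}
$$
Plancherel's theorem bounds the first term in $H^2(\mathbb R)$ by $C\max_{\mathbb T}|Q|$. For the second term, use $\int_0^1r^t|\log r|^k\,dr=k!\,(1+t)^{-k-1}$ with $k=0,1,2$.

2. Multiply $Q$ by $\prod_j(x-y_j)/(1-\bar y_jx)$ and apply the maximum principle.

3. Since $f(0)=0$, the Cauchy–Schwarz inequality gives $\sum_{n\le k}|f(n)|\le k^{3/2}d(f)$. By Lemma 2.1, the remaining sum is at most $e^{-\ell}$ for $k=\lceil C\ell\rceil$.

If $p<\infty$, part 2 gives $|Q|\le C^p\|f\|_1$ on the circle $|x|=e^{-a_0/2}$. Cauchy's estimate then yields $|f(n)|\le C^pe^{-a_0n/2}\|f\|_1$. Hence the remaining sum is at most $\frac12\|f\|_1$ for $k=\lceil C'p\rceil$. ∎

The poles of $\widehat h$ need not lie in $K$. The next lemma shows that only few of them stay away from it.

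**Lemma 4.2.**

1. For each neighborhood of $K$, the number of zeros of $D$ outside it, counted with multiplicity, is bounded uniformly over $\Gamma_\infty$.
2. For every sequence of pairs in $\Gamma_\infty$, there are a subsequence and a compact set $E'$ with $E\subset E'\subset\exp\Pi$ such that $E'\setminus E$ is countable and the following holds. On each compact subset of $\mathbb C\setminus E'$, the generating functions $Q_k$ are eventually free of poles and uniformly bounded.

*Proof.* Since $\mathbb C\setminus K$ is connected, every member of the compact family $\mathcal D$ has isolated zeros there. Part 1 follows from Hurwitz's theorem and compactness.

For part 2, pass to a subsequence along which $D_{0,k}$ and $D_{1,k}$ converge in $\mathcal D$. Let $K'$ be the union of $K$ and the zeros of the two limits, and put $E'=\exp K'$. The poles of $\widehat f_k$ accumulate only on $K'$. The functions $\widehat f_k$ are eventually uniformly bounded on each compact set disjoint from $K'$.

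Given a compact set $X\subset\mathbb C\setminus E'$, let $O=\{z\in\mathbb S:e^z\notin X\}$. Choose a cycle in $O\setminus K'$ with winding number one about $K'$ and zero about the complement of $O$. For large $k$ and $x\in X$, (4.1) expresses $Q_k(x)$ as an integral over this fixed cycle with a uniformly bounded integrand. ∎

### 4.2 Stability

**Proposition 4.3.** Let $\ell\to\infty$ and $2p/\ell\to m\in[0,\infty]$. Uniformly over $\gamma_0,\gamma_1\in\Gamma_p$,
$$
\|f\|_{H^2(\rho)}\le e^{(\Phi(m)+o(1))\ell}\big(d(f)+e^{-\ell}\big).
$$

*Proof.* Take any sequence of such pairs, indexed by $k$, and put
$$
U_k=\frac1{\ell_k}\log\frac{|Q_k|}{\|f_k\|_1+e^{-\ell_k}} .
$$
Then $U_k\le0$ on $\mathbb T$. By parts 1 and 3 of Lemma 4.1, it suffices to find a subsequence along which
$$
\limsup_k\max_{[-1,0]}U_k\le\Phi(m). \tag{4.3}
$$

Pass to the subsequence of Lemma 4.2. Let $\nu_k$ be the counting measure of the poles of $Q_k$, divided by $\ell_k$. If $m<\infty$, we may assume that $\nu_k$ converges weakly to a measure $\nu$ on $E'$ with $|\nu|\le m$, and we set $U=\min(1,G\nu)$. If $m=\infty$, we set $U=1$. In both cases $U$ is superharmonic.

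Let $X_\delta=\{x:\operatorname{dist}(x,E')\le\delta\}$, with $\delta>0$ so small that this set lies in the slit disc. On $\partial X_\delta$ we have $U_k\le1+o(1)$ by Lemma 4.2, and $U_k\le G\nu_k$ by Lemma 4.1. If $m<\infty$, then $G\nu_k\to G\nu$ uniformly there, because the supports of $\nu_k$ eventually lie in $X_{\delta/2}$. Thus
$$
U_k\le U+\varepsilon_k\quad\text{on }\partial X_\delta,\qquad\text{with }0\le\varepsilon_k\to0 .
$$

For large $k$, the function $U_k$ is subharmonic on $\mathbb D\setminus X_\delta$, or identically $-\infty$. Let $\chi\ge0$ be superharmonic on $\mathbb D$ with $\chi\ge U$ on $X_\delta$. The maximum principle gives $U_k\le\chi+\varepsilon_k$ on $\mathbb D\setminus X_\delta$. By (P2), there is therefore a measure $\mu_\delta$ on $X_\delta$ with
$$
G\mu_\delta\le U,\qquad \limsup_k\max_{[-1,0]}U_k\le\max_{[-1,0]}G\mu_\delta .
$$
By (P1), the masses $|\mu_\delta|$ are uniformly bounded and at most $m$.

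Let $\mu$ be a weak limit point of $\mu_\delta$ as $\delta\to0$. It is supported on $E'$, has mass at most $m$, and satisfies $G\mu\le1$ by lower semicontinuity. In particular, it has no atoms. Since $E'\setminus E$ is countable, we conclude that $\mu\in\mathcal M_m$. The potentials converge uniformly on $[-1,0]$, and (4.3) follows. ∎

### 4.3 Proof of the upper bounds

For $1\le n\le L/2$, the estimate $\mathbf h_n$ is unbiased. A quadratic form with symmetric matrix $P$ in an $\mathcal N(0,T)$ vector has variance at most $2\|T\|^2\|P\|_F^2$. Hence (3.1) gives $\operatorname{Var}\mathbf h_n\le C/N$. By Assumption 3,
$$
\sum_{n>L/2}n^{-2}h(n)^2\le Ce^{-a_0L}/L\le C/N .
$$
Thus $\mathbb E\,d(\mathbf h-h)^2\le C/N$. The triangle inequality and (3.2) give
$$
\mathbb E\,d(h_\theta-h)^2\le C/N. \tag{4.4}
$$
The upper bounds in Theorem 3.1 now follow from Lemma 2.2 and Proposition 4.3 with $\ell=\frac12\log N$.

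For Theorem 3.2, choose a neighborhood of $K$ on which $G(x,e^z)\le\Lambda+\delta/8$ for all $x\in[-1,0]$. By Lemma 4.2, the poles outside this neighborhood contribute at most $C_\delta$ to $\sum_jG(x,y_j)$. Lemma 4.1 then gives
$$
\|f\|^2_{H^2(\rho)}\le C_\delta\,p^3e^{(4\Lambda+\delta/2)p}\,d(f)^2 .
$$
Combining this with (4.4) and Lemma 2.2 completes the proof. ∎

## 5 Indistinguishable Kernels

### 5.1 Construction of a pair

Formula (4.2) suggests a generating function that is small on $\mathbb T$ and large on the cut. We must also realize it as the difference of two autocorrelations whose kernels satisfy (2.2), with rates exactly in $K$.

Let $h_*$ be the autocorrelation of $\gamma_*$, and let $Z_*\subset\mathbb S$ be the set of finite zeros and poles of $\widehat h_*$. For a symmetric set of distinct nodes $y_j=e^{\eta_j}$ with $\eta_j\in K$, $1\le j\le q$, put
$$
s=\min\Big(1,\min_{j\ne k}|\eta_j-\eta_k|\Big),\qquad V=\max_j\sum_{k\ne j}G(y_j,y_k).
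$$

**Proposition 5.1.** For every $d_0>0$ there is $\kappa>0$ with the following property. Suppose that $q\ge4$, that $\operatorname{dist}(\eta_j,Z_*)\ge d_0$ for all $j$, and that
$$
0<\varepsilon\le\kappa\,(s/q)^2e^{-V}. \tag{5.1}
$$
Then there are $\gamma_0,\gamma_1\in\Gamma_\infty$, each with at most $p_*+q/2+1$ terms, such that
$$
\sum_{n\ge0}f(n)^2\le C\varepsilon^2,\qquad 
\|f\|_{L^2(\rho)}\ge c\,\varepsilon q^{-3}\max_{x\in[-1,0]}\exp\sum_{j=1}^qG(x,y_j). \tag{5.2}
$$
The constants in (5.2) do not depend on $d_0$ or on the nodes.

*Proof.* Let $\mathcal B$ be the compact convex set of $\lambda\in\mathbb C^q$ such that $|\lambda_j-\eta_j|\le\sqrt\kappa\,s/q$, and $\lambda_k=\bar\lambda_j$ whenever $\eta_k=\bar\eta_j$. For small $\kappa$, all $\lambda_j$ lie in $\Pi$. Put $x_j=e^{\lambda_j}$. The exponential is bi-Lipschitz on $\Pi$, so $|x_j-x_k|/|y_j-y_k|=1+O(\sqrt\kappa/q)$. Consequently,
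$$
\sum_{k\ne j}G(x_j,x_k)\le V+C,\qquad \sum_j|G(x,x_j)-G(x,y_j)|\le C\quad(x\in[-1,0]). \tag{5.3}
$$

*Step 1: a difference that is small on the grid.* Order the nodes so that the first four form a symmetric set. Define
$$
B(x)=\prod_{j=1}^q\frac{x-x_j}{1-\bar x_jx},\qquad P(x)=\prod_{j=1}^4(1-\bar x_jx),\qquad W(r)=\frac1{|B(-r)P(-r)|}.
$$
The function $BP$ is real and of constant sign on $(-\infty,0]$. We have $|B|\le1$ inside the disc and $|B|\ge1$ outside it. Also, the $x_j$ stay away from $[-1,0]$. Hence $W\ge c$ on $[0,1]$, and $W(r)\le Cr^{-4}$ for $r\ge1$. It follows that
$$
r_0=\int_0^\infty rW(r)\,dr\Big/\int_0^\infty W(r)\,dr
$$
satisfies $0<r_0\le C$ and depends continuously on $\lambda$.

Define $Q$, the coefficients $w_j$, and $f$ by
$$
Q(x)=\frac{\varepsilon(x+r_0)}{B(x)P(x)}=\sum_{j=1}^q\frac{w_j}{x-x_j},\qquad f(t)=\sum_{j=1}^qw_je^{\lambda_jt}.
$$
Then $Q$ is the generating function of the values $f(n)$. Since $|Q|\le C\varepsilon$ on $\mathbb T$, Parseval's identity gives the first bound in (5.2). Computing the residues and using (5.3) and (5.1), we obtain
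$$
0<|w_j|\le C\varepsilon e^V\le C\kappa(s/q)^2. \tag{5.4}
$$

At infinity $Q(x)=O(x^{-3})$. Integrate $x^tQ(x)$ around the plane slit along $(-\infty,0]$, and use $\int_0^\infty(r-r_0)W(r)\,dr=0$. For $0\le t\le1$ this gives
$$
f(t)=\frac{\sin\pi t}\pi\int_0^\infty r^tQ(-r)\,dr
=\pm\,\varepsilon\,\frac{\sin\pi t}\pi\int_0^\infty(r^t-r_0^t)(r-r_0)W(r)\,dr .
$$
Both the sine and the last integral vanish at $t=0$. Therefore $f(0)=f'(0)=0$.

The last integrand is nonnegative. For $t\in[\frac14,\frac34]$ and $r\in[0,1]$, it is at least $c(r-r_0)^2W(r)$. Given $x\in[-1,0]$, let $I\subset[0,1]$ be an interval of length $1/q$ containing $-x$. By (5.3) and the Lipschitz continuity of $G$ on $[-1,0]\times\exp\Pi$, we have $W\ge c\exp\sum_jG(x,y_j)$ on $I$. Since $\int_I(r-r_0)^2dr\ge q^{-3}/12$, the second bound in (5.2) follows.

*Step 2: two autocorrelations.* Split the indices into sets $J_0$ and $J_1$, each of size at most $q/2+1$, without separating conjugate nodes. Put $\widetilde w_j=w_j$ on $J_1$ and $\widetilde w_j=-w_j$ on $J_0$. For $i=0,1$, define
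$$
\phi_i(t)=\sum_{j\in J_i}\widetilde w_je^{\lambda_jt},\qquad 
h_i=\big(1-\phi_0(0)\big)h_*+\frac{\phi_0'(0)}{\gamma_*(0)}\,h_*'+\phi_i .
$$
Here $\gamma_*(0)>0$ by (2.2). The functions $h_i$ are real, and $h_1-h_0=f$. From (2.1) and $f(0)=f'(0)=0$ we get
$$
h_i(0)=1,\qquad h_i'(0)=0. \tag{5.5}
$$

*Step 3: fixing the rates.* The rates of a kernel are the zeros of $\widehat h$. We now choose $\lambda$ so that $\widehat h_i(\eta_j)=0$ for $j\in J_i$. In the rest of the proof, implied constants may depend on $d_0$, but not on $\kappa$, $q$ or $s$.

For $j\in J_i$, let $H_j(z)=\widehat h_i(z)-\widetilde w_j/(z-\lambda_j)$. Since $|\eta_j-\lambda_k|\ge s/2$ for $k\ne j$, the bound (5.4) gives
$$
H_j(\eta_j)=\widehat h_*(\eta_j)+O(\kappa),\qquad H_j'(\eta_j)=O(1).
$$
For small $\kappa$, the numbers $|H_j(\eta_j)|$ are therefore bounded below by a positive constant depending on $d_0$. By (5.4), the continuous map
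$$
\lambda\longmapsto\big(\eta_j+\widetilde w_j/H_j(\eta_j)\big)_{j=1}^q
$$
then sends $\mathcal B$ into itself. Take $\lambda$ to be a fixed point, which exists by Brouwer's theorem. For $j\in J_i$ we obtain $\widehat h_i(\eta_j)=0$ and
$$
\frac1{\widehat h_i{}'(\eta_j)}=\frac1{H_j'(\eta_j)-H_j(\eta_j)^2/\widetilde w_j}
=-\frac{\widetilde w_j}{H_j(\eta_j)^2}\big(1+O(\kappa)\big). \tag{5.6}
$$

*Step 4: admissibility.* Write $\gamma_*(t)=\sum_ku_k^*e^{\eta_k^*t}$. Each $\eta_k^*$ is a simple zero of $\widehat h_*$, with derivative $1/u_k^*$. Surround these zeros by small disjoint discs of radius at most $d_0/2$ whose closures contain no other point of $Z_*$. On these discs $\widehat h_i-\widehat h_*=O(\kappa)$.

By Rouché's theorem and Cauchy's estimates, $\widehat h_i$ has exactly one zero in each disc. This zero equals $\eta_k^*+O(\kappa)$, and the reciprocal of the derivative there is $u_k^*+O(\kappa)$. By uniqueness, the zero is real when $\eta_k^*$ is real. Assumption 2 thus places it in $K$ for small $\kappa$.

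We have found $p_*+|J_i|$ distinct simple zeros of $\widehat h_i$. There are no others, because $\widehat h_i$ vanishes at infinity and has a denominator of degree at most $p_*+1+|J_i|$. By (5.5), the function $\widehat\gamma_i:=1/\widehat h_i-z$ vanishes at infinity. It is therefore the transform of a real Prony series $\gamma_i$. The rates of $\gamma_i$ are these zeros, and its amplitudes are the reciprocals of the derivatives.

By (5.4) and (5.6), the moduli of the amplitudes sum to at most $A_*+O(\kappa)$. Finally, every real Prony series satisfies
$$
(1+\tau^2)\operatorname{Re}\widehat\gamma(i\tau)=-\sum_ku_k\frac{\eta_k(1+\tau^2)}{\eta_k^2+\tau^2}.
$$
The fraction is bounded and Lipschitz in $\eta_k\in\Pi$, uniformly in $\tau$. For $\gamma_i$, the left side is thus at least $c_*-O(\kappa)$. Hence $\gamma_i$ satisfies (2.2) when $\kappa$ is small, and its autocorrelation is $h_i$ by (2.1). ∎

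**Remark 5.2.** Suppose that $K\subset\mathbb R$ and that $\gamma_*$ has positive amplitudes. The signs of the $w_j$ then alternate along the real axis and do not depend on $\lambda\in\mathcal B$. We may take $J_1=\{j:w_j<0\}$, and (5.6) shows that both kernels have positive amplitudes. In this case the lower bounds below also hold for the subclass of positive Prony series.

### 5.2 Choice of the nodes

**Lemma 5.3.** Let $\mu\in\mathcal M_\infty$ be symmetric and nonzero, let $x_0\in[-1,0]$, and let $\delta>0$. For all large $\ell$, there is a symmetric set of $q\le|\mu|\ell$ distinct nodes in $\operatorname{supp}\mu$ with
$$
s\ge e^{-\delta\ell},\qquad V\le(1+\delta)\ell,\qquad \sum_jG(x_0,y_j)\ge\big(G\mu(x_0)-\delta\big)\ell .
$$

*Proof.* Let $\mu_0$ and $\mu_+$ be the restrictions of $\mu$ to the real axis and to the open upper half-plane. Draw independently $\lfloor|\mu_0|\ell\rfloor$ and $\lfloor|\mu_+|\ell\rfloor$ points from their normalizations, omitting a zero measure. Add the conjugates of the nonreal points. Since $\mu$ has no atoms, the points are almost surely distinct.

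Condition on the first point $y$ of either sample. The function $G(y,\cdot)$ is $\mu$-integrable, so the strong law of large numbers gives
$$
\frac1\ell\sum_{y'\ne y}G(y,y')\to G\mu(y)\le1,\qquad \frac1\ell\max_{y'\ne y}G(y,y')\to0 .
$$
The single finite term $G(y,\bar y)$, if present, does not affect these limits.

Call a point bad if its sum exceeds $(1+\delta)\ell$ or its maximum exceeds $\delta\ell/2$. This property is invariant under conjugation. By exchangeability within each sample, the expected number of bad points is $o(\ell)$. Also, $\ell^{-1}\sum_{y'}G(x_0,y')\to G\mu(x_0)$ in probability.

Choose realizations with $o(\ell)$ bad points for which this last convergence holds, and delete the bad points. Since $G\ge0$, the remaining points stay good. The sum at $x_0$ decreases by $o(\ell)$, because $G(x_0,\cdot)\le\Lambda$ on $E$. Finally,
$$
|\eta_j-\eta_k|\ge|y_j-y_k|\ge ce^{-G(y_j,y_k)}\ge ce^{-\delta\ell/2},
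$$
which gives the separation for large $\ell$. ∎

### 5.3 Proof of the lower bounds

Set $\varepsilon=N^{-1/2}$, and suppose that the nodes satisfy the hypotheses of Proposition 5.1. Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under the two kernels, and let $T_0,T_1$ be the covariance matrices of one trajectory.

By (3.1), the eigenvalues $t_l$ of $T_0^{-1/2}T_1T_0^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Therefore
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac M2\sum_l(t_l-1-\log t_l)
\le\frac{CM\|T_1-T_0\|_F^2}{(1+\sigma_{obs}^2)^2}\le CN\sum_nf(n)^2\le C .
$$
The two-point inequality [Tsy09, Theorem 2.2] implies that, for two targets at distance $r$, every estimator has mean squared error at least $\frac1{16}r^2e^{-\mathrm{KL}}$ under one of the two laws. By (5.2) and Lemma 2.2, for $p\ge p_*+q/2+1$,
$$
\mathcal R_p\ge\frac c{Nq^6}\max_{x\in[-1,0]}\exp\Big(2\sum_jG(x,y_j)\Big). \tag{5.7}
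$$
The same bound holds for estimating $h$.

*Proof of the lower bound in Theorem 3.1.* If $m=0$, fix any symmetric set of four nodes in $E\setminus\exp Z_*$. Condition (5.1) holds for large $N$, and (5.7) gives $\mathcal R_p\ge c/N$.

Let $m>0$, and fix a small $\delta>0$. Take an optimal pair $(\mu,x_0)$ in (2.3), and average $\mu$ with its reflection. Since $\mu$ has no atoms, we can remove a small symmetric neighborhood of $\exp Z_*$ from it and retain $G\mu(x_0)\ge\Phi(m)-\delta$. This fixes $d_0$.

Put $\ell=\frac12\log N$, so that $\varepsilon=e^{-\ell}$, and apply Lemma 5.3 with $(1-4\delta)\ell$ in place of $\ell$. Then $q\to\infty$ and $q\le(1-4\delta)|\mu|\ell$. Since $2p/\ell\to m\ge|\mu|$, eventually $p\ge p_*+q/2+1$. Moreover, $V\le(1-3\delta)\ell$ and $s\ge e^{-\delta\ell}$, so
$$
(s/q)^2e^{-V}\ge q^{-2}e^{\delta\ell}\,\varepsilon .
$$
Thus (5.1) holds for large $N$, and (5.7) gives
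$$
\mathcal R_p\ge N^{-1+(1-4\delta)(\Phi(m)-2\delta)-o(1)}.
$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of the lower bound in Theorem 3.2.* Let $q=2(p-p_*-1)\ge4$, and let $x_0\in[-1,0]$ attain the maximum defining $\Lambda$. The set $\{y\in E:G(x_0,y)>\Lambda-1/q\}$ is symmetric. It is infinite because $K$ has no isolated points. Choose from it a symmetric set of $q$ nodes outside $\exp Z_*$.

These nodes do not depend on $N$, so (5.1) holds for large $N$. Then (5.7) gives $N\mathcal R_p\ge cq^{-6}e^{2\Lambda q}\ge c'p^{-6}e^{4\Lambda p}$. ∎

## 6 Examples

### 6.1 An interval of real rates

Let $K=[-b,-a]$ with $0<a<b$. Assumption 1 holds if $A<\pi^2$. If $c_0$ is small, Assumption 2 holds with a single positive exponential.

For $0<k<1$, define the elliptic integrals
$$
I_k(y)=\int_0^y\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad X_k=I_k(1),\qquad Y_k=I_{\sqrt{1-k^2}}(1).
$$
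The ratio $Y_k/X_k$ decreases from $\infty$ to $0$. For $0<m<\infty$, let $k_m$ be the solution of $Y_k/X_k=\pi m$, and set $k_\infty=0$.

**Proposition 6.1.** Let $\beta=\tanh(b/2)$ and $k_*=\tanh(a/2)/\beta$. Then $\operatorname{cap}(E)=Y_{k_*}/(\pi X_{k_*})$, and for $0<m\le\infty$,
$$
\Phi(m)=\frac{I_k(\beta)}{I_k(1)},\qquad k=\max(k_*,k_m).
$$

*Proof.* By Remark 2.4, it suffices to maximize $G\mu(0)$. The map $\zeta=(1-x)/(1+x)$ sends $\mathbb D$ to the right half-plane and $E$ to $[k_*\beta,\beta]$. For $k\ge k_*$, let $E_k\subset E$ be the preimage of $[k\beta,\beta]$, and let $\mu_k$ be its equilibrium measure.

The Schwarz–Christoffel map $X+iY=I_k(\beta/\zeta)$ sends $\mathbb D\setminus E_k$ onto the cylinder $0<X<X_k$, $Y\in\mathbb R/2Y_k\mathbb Z$. The circle $\mathbb T$ corresponds to $X=0$, and the two sides of $E_k$ correspond to $X=X_k$. The origin goes to $(I_k(\beta),0)$, and $E\setminus E_k$ goes into the line $Y=Y_k$. Hence
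$$
G\mu_k=X/X_k,\qquad |\mu_k|=Y_k/(\pi X_k),
$$
the mass being the flux divided by $2\pi$. With $k=k_*$, this gives the capacity and proves the formula for $m\ge\operatorname{cap}(E)$.

For smaller $m$, take $k=k_m$, so that $|\mu_k|=m$. We show that $\mu_k$ is optimal. Let $\mathcal G$ be the Green function of $\mathbb D\setminus E_k$ with pole at $0$, extended by zero on $E_k$. Let $\nu$ be the harmonic measure of this domain at $0$, restricted to $E_k$. Then
$$
G(0,\cdot)=G\nu+\mathcal G,\qquad |\nu|=G\mu_k(0).
$$

On the cylinder, $\mathcal G$ is even in $Y$ and nonincreasing for $0\le Y\le Y_k$. To see this, apply the maximum principle to $\mathcal G(X,Y)-\mathcal G(X,2y-Y)$ on $y-Y_k<Y<y$, for each $0<y<Y_k$. On the line $Y=Y_k$ we therefore have $\partial_Y^2\mathcal G\ge0$, and hence $\partial_X^2\mathcal G\le0$.

Put $\alpha=-X_k\,\partial_X\mathcal G(X_k,Y_k)\ge0$. Concavity along that line gives $\mathcal G\le\alpha(1-G\mu_k)$ on $E$. On the boundary $X=X_k$, the measures $\nu$ and $\mu_k$ have densities $-\partial_X\mathcal G/(2\pi)$ and $1/(2\pi X_k)$ with respect to $dY$. The first density is smallest at $Y=Y_k$, so $\nu-\alpha\mu_k$ is a positive measure. For every $\mu\in\mathcal M_m$, symmetry of $G$ now gives
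$$
G\mu(0)\le\int G\mu\;d(\nu-\alpha\mu_k)+\alpha|\mu|\le\big(|\nu|-\alpha m\big)+\alpha m=G\mu_k(0).\qquad∎
$$

Thus the hardest pairs place their modes near the fastest admissible rate. As $p/\log N$ grows, the modes spread toward slower rates until they fill $K$.

**Corollary 6.2.** Fix $a>0$, $0<A<\pi^2$ and a sufficiently small $c_0>0$. Consider all finite Prony series with positive amplitudes that satisfy (2.2) with $K$ replaced by $(-\infty,-a]$. The minimax risk over this class is not $O(N^{-\delta})$ for any $\delta>0$.

*Proof.* By Remark 5.2, the lower bound of Theorem 3.1 applies with $K=[-b,-a]$ for every large $b$. As $b\to\infty$, we have $\beta\to1$ and $k_*\to\tanh(a/2)<1$. Hence $\Phi(\infty)\to1$. ∎

In particular, uniform exponential decay does not by itself give a uniform algebraic rate, even for completely monotone kernels and noiseless observations.

### 6.2 A class with oscillatory modes

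The first experiment in [LL24, Section 5] uses a five-mode kernel with positive amplitudes and one pair of complex rates, observed with step $0.7$. In our time unit, it can serve as $\gamma_*$ for
$$
K=[-0.65,-0.11]+i[-0.23,0.23],\qquad A=1,
$$
and a small $c_0$. Assumption 1 holds because $\pi(\pi-0.23)>1$.

Here $\Lambda=0.65$, so the growth factor per mode in Theorem 3.2 is $e^{2.6}\approx13.5$. Proposition 6.1, applied to $K\cap\mathbb R$, gives $\Phi(\infty)>0.2$. If the number of modes is unrestricted, every estimator therefore has worst-case root mean squared error at least $N^{-0.4}$ on this class for large $N$.

## 7 Conclusion and future work

Under Assumptions 1–3, the extremal problem (2.3) determines the minimax exponent for learning a Prony memory kernel in the force-free GLE. The number of trajectories, their length and the observation noise enter through $N$, and the number of modes enters through $p/\log N$. For these classes, this settles at the level of exponents how small the correlation error in the guarantee of [LL24] can be made.

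Several questions remain.

* The factor $N^{o(1)}$ in Theorem 3.1 is not identified, and it may matter at moderate sample sizes.
* The fit (3.2) is nonconvex, and we make no claim about its computational cost. We do not know whether the regularized Prony algorithm of [LL24] attains the optimal exponent.
* Our proofs use a scalar Gaussian process and an equispaced grid. Matrix-valued kernels, nonlinear forces and irregular observation times require further arguments.
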